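# A Two-Thirds Law for Security Against Mobile Impersonation Attacks in Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary that poses as a friendly neighbor can steer log-linear learning in a graphical coordination game away from the efficient equilibrium. We ask how much protection the choice of network can provide, measured by the payoff gain $\alpha$ that the efficient convention needs in order to remain stochastically stable. On every graph with $m$ edges and no isolated agents, one impersonator moving uniformly at random stabilizes the inefficient equilibrium whenever $\alpha<\frac13m^{-2/3}$. The exponent is sharp: for every fixed $k$, there are sparse networks that withstand $k$ fully informed mobile impersonators once $\alpha$ exceeds a constant multiple of $m^{-2/3}$. Against one mobile impersonator, trees need a gain of at least $1/3$, regular graphs need order at least $m^{-1/2}$, and the best planar graphs need order exactly $m^{-1/2}$. We also show that deciding whether one random impersonator stabilizes the inefficient equilibrium on a given graph is PSPACE-complete at $\alpha=1/3$. The same question for one fixed impersonator is solvable in polynomial time.

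## I. Introduction

In a distributed system, each agent acts on what it observes of its neighbors. An intruder that passes for a neighbor can therefore alter an agent's decisions, and the effect can spread through the network. A designer who cannot detect such intruders may still be able to choose who interacts with whom. This paper determines how much security that choice can buy.

We work with graphical coordination games. Each agent chooses a convention, $x$ or $y$, and plays the following game with each of its neighbors:

$$
\begin{array}{c|c|c|}
 & x & y\\ \hline
x & 1+\alpha,\ 1+\alpha & 0,\ 0\\ \hline
y & 0,\ 0 & 1,\ 1\\ \hline
\end{array}
$$

The *payoff gain* $\alpha>0$ makes the all-$x$ profile $\vec x$ more efficient than the all-$y$ profile $\vec y$. Without an adversary, log-linear learning selects $\vec x$ [2].

Brown, Borowski and Marden [1] introduced an adversary that appears to $k$ agents as an extra neighbor playing $y$. They distinguished three types:

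- A *fixed intelligent* adversary knows the graph and picks its targets once.
- A *uniformly random* adversary draws new targets blindly at every step.
- A *mobile intelligent* adversary picks its targets after seeing the current state.

They found the exact susceptibility of rings to each type. They also observed that graphs with many edges seem less susceptible to fixed attacks, and asked how graph structure affects susceptibility in general.

Later work treats dynamic adversaries on rings and their powers [3], static attacks on arbitrary graphs [4], and network design against an adversary of unknown intent [5]. The obstacle to a general theory of mobile attacks is that they destroy reversibility. Potential-function methods, which link uninfluenced learning to cuts of the graph [7], then no longer apply directly. Monotone coupling with a reference potential game [6] is useful here, but we need to quantify how far the adversary moves the process away from that game.

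Our main result is that the best network with $m$ links needs a payoff gain of order $m^{-2/3}$ to resist any fixed number of mobile impersonators. The lower bound rests on a new inequality that reduces a non-reversible problem to a question about orderings of the agents. The upper bound comes from a sparse network that is asymptotically more secure than every regular graph with as many links, including the complete graph.

We also show that, unless P = PSPACE, no efficiently computable formula gives the exact answer graph by graph. PSPACE-hardness is known for sink equilibria in several classes of succinct games [9]. Here it arises in a game with two actions and identical coordination payoffs on every edge.

## II. Model

### A. Model of agent behavior

Let $G=(N,E)$ be a simple graph with $n$ agents, $m$ edges and no isolated agents. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. The *arboricity* $\rho$ is the least number of forests that cover $E$.

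We identify a joint action with the set $A\subseteq N$ of agents playing $x$, so $\vec y=\emptyset$ and $\vec x=N$. The advantage of $x$ over $y$ for agent $i$ is

$$\Delta_i(A)=(2+\alpha)\,|\mathcal N_i\cap A|-d_i .$$

At each step of log-linear learning, a uniformly chosen agent $i$ plays $x$ with probability $1/(1+e^{-\beta\Delta_i(A)})$ and plays $y$ otherwise. A state is *strictly stochastically stable* if its stationary probability tends to $1$ as $\beta\to\infty$.

### B. Model of adversarial influence

An adversary of capability $k$, with $1\le k<n$, influences a set $S$ of $k$ agents at each step. For $i\in S$, the advantage $\Delta_i$ in the update rule is replaced by $\Delta_i-1$.

Under $\mathrm{FI}(k)$ the set $S$ is constant. Under $\mathrm{UR}(k)$ it is drawn uniformly and independently at each step. Under $\mathrm{MI}(k)$ it is a function $S(A)$ of the current state. We call the last two types *mobile*.

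### C. Resilience metrics

Following [1], $(G,\alpha)$ is *resilient* to a type if $\vec x$ is strictly stochastically stable under every policy of that type. It is *susceptible* if some policy of that type makes $\vec y$ strictly stochastically stable. Let $\alpha^{\rm resil}(G,\mathbf{type}(k))$ be the infimum of the resilient gains. The best that a designer can achieve with $m$ links is

$$\alpha^\star(m;\mathbf{type}(k))=\min_G\ \alpha^{\rm resil}(G,\mathbf{type}(k)),$$

where $G$ ranges over connected graphs with at most $m$ edges and more than $k$ agents.

### D. Summary of results

$$
\begin{aligned}
\alpha^\star(m;\mathrm{FI}(k))&=k/m, && k\le m &&\text{(Theorem 1)}\\
\alpha^\star(m;\mathrm{UR}(k))&=\Theta(m^{-2/3}), && k\text{ fixed} &&\text{(Corollary 6)}\\
\alpha^\star(m;\mathrm{MI}(k))&=\Theta(m^{-2/3}), && k\text{ fixed} &&\text{(Corollary 6)}\\
\alpha^\star(m;\mathrm{MI}(k))&=O(k^{1/3}m^{-2/3}), && m\ge 7680k^2 &&\text{(Corollary 6)}
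\end{aligned}
$$

Thus, against an optimal design, one blind mobile impersonator is as strong as order $m^{1/3}$ fixed ones. For fixed $k$, knowing the graph and the state adds only a constant factor. We have not optimized the constants.

## III. Fixed intelligent adversarial influence

Fixed adversaries provide a benchmark. Let $e(A)$ count the edges inside $A$, let $c(A)$ count the edges leaving $A$, and put

$$H(A)=c(A)-\alpha e(A).$$

Adding agent $i$ to $A$ changes $H$ by $-\Delta_i(A)$. Under a fixed set $S$, the stationary probability of $A$ is therefore proportional to $e^{-\beta(H(A)+|A\cap S|)}$.

**Theorem 1.** *For $k\le m$, $\alpha^\star(m;\mathrm{FI}(k))=k/m$.*

*Proof.* As in [1, Corollary 2], comparing $N$ with $\emptyset$ shows that resilience requires $\alpha>k/|E|$. Conversely, take a star with $m$ edges, let $\alpha>k/m$, and let $Y=N\setminus A$ be nonempty. The value of $H(A)+|A\cap S|$ exceeds its value at $N$ by $c(Y)+\alpha(m-e(A))-|Y\cap S|$. If $Y$ omits the center, this is positive because $c(Y)=|Y|$. Otherwise it is at least $\alpha m-k>0$. ∎

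## IV. Uniformly random adversarial influence

### A. General graphs

Call an agent $v\notin A$ *forced* at $A$ if $\Delta_v(A)\ge1$. For such an agent, $x$ is a best response even under influence.

**Definition 1.** Let $v_1,\dots,v_s$ be distinct agents, with $s\ge1$, and let $A_j=\{v_1,\dots,v_j\}$. The sequence is *greedy* if $v_j$ is forced at $A_{j-1}$ whenever some agent is forced there. Its *work* is

$$W=\sum_{j=1}^s\omega\big(\Delta_{v_j}(A_{j-1})\big),\qquad \omega(\Delta)=[-\Delta]_+-[\Delta-1]_+,$$

where $[u]_+=\max\{u,0\}$.

**Theorem 2.** *If every greedy sequence has positive work, then $(G,\alpha)$ is susceptible to $\mathrm{UR}(k)$ and to $\mathrm{MI}(k)$.*

On a ring, this criterion holds for $\alpha<1/2$, which is the exact threshold for $\mathrm{UR}(k)$ found in [1]. A refinement gives our universal bound.

**Theorem 3.** *Let $G$ have $m$ edges, arboricity $\rho$ and maximum degree $d_{\max}$. Then $(G,\alpha)$ is susceptible to $\mathrm{UR}(k)$ and to $\mathrm{MI}(k)$ whenever*

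$$\alpha<\max\left\{\frac1{3m^{2/3}},\ \frac1{\sqrt{10\rho m}},\ \frac1{d_{\max}}\right\}.$$

Both theorems are proved in Appendix B.

The exponent $2/3$ has a simple source. The total advantage of $x$ is $\mu=\alpha m$, and each forced step gives the adversary one unit. A greedy sequence with nonpositive work thus has at most $\mu$ forced steps. These can close only about $\mu^2$ cut edges, so the sequence contains no agent of degree much above $\mu^2$. Agents of degree below $1/\alpha$ cannot tip the balance toward $x$ on their own. Security therefore requires $\mu^2$ to be of order at least $1/\alpha$.

A $d$-regular graph has $d\le\sqrt{2m}$, so it is susceptible whenever $\alpha<(2m)^{-1/2}$.

### B. Trees and graphs with odd degrees

For some graphs, the bound does not decay with size, however large the degrees are.

**Corollary 4.** *$(G,\alpha)$ is susceptible to both mobile types if either*

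1. *$G$ is a forest and $\alpha\le1/3$, or*
2. *all degrees are odd and $\alpha\le 1/(\rho(2\rho+1))$.*

The proof is in Appendix B. In particular, every planar graph with only odd degrees is susceptible for $\alpha\le1/21$. The next section shows that planar graphs with even degrees can be far more secure.

## V. Mobile intelligent adversarial influence

### A. A secure network

A *relay* is an agent of degree two that joins two other agents.

**Definition 2.** Let $w=bz$. The graph $G(b,z,\ell)$ has *hubs* $h_1,\dots,h_{2\ell+4}$, and consecutive hubs are joined by $w$ relays. Each of the two end hubs also has a *cap*, which consists of:

- sets $U,V,Z$ with $|V|=b$ and $|U|=|Z|=z$;
- all edges between $V$ and $U\cup Z$;
- $b$ relays from each agent of $Z$ to the end hub.

Every hub has degree $2w$. When $\alpha w$ is a sufficiently large multiple of $k$, convention $x$ travels along the chain freely, while $y$ pays at least $k$ per pair of hubs. The caps let $x$ start a front at a cost of about $w$, and they let the adversary save only $O(b+z)$ on that cost. A chain with $O(z/k)$ hubs outweighs this saving.

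**Theorem 5.**

1. *Let $1\le k<b$, $z\ge8b$ and $\ell=\lceil3z/k\rceil$. Then $G(b,z,\ell)$ has at most $15bz^2/k$ edges and arboricity at most $b$. It is resilient to $\mathrm{MI}(k)$ and $\mathrm{UR}(k)$ for every $\alpha\ge4k/(bz)$.*
2. *For every $w\ge4$, some connected planar graph with $8w(w+1)$ edges is resilient to $\mathrm{MI}(1)$ and $\mathrm{UR}(1)$ for every $\alpha\ge4/w$.*

The proof is in Appendix C. All of these graphs have average degree below five.

### B. Optimal resilience

**Corollary 6.**

1. *For either mobile type and $m\ge7680k^2$,*
$$\tfrac13\,m^{-2/3}\ \le\ \alpha^\star(m;\mathbf{type}(k))\ \le\ 110\,k^{1/3}m^{-2/3}.$$
2. *Let $k=1$ and $m\ge7680$, and consider either mobile type. Among graphs of arboricity at most $\rho$, where $\rho\ge2$, the optimum is $\Theta\big((\rho m)^{-1/2}+m^{-2/3}\big)$, with absolute constants. Among planar graphs it is $\Theta(m^{-1/2})$.*

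*Proof.* The lower bounds follow from Theorem 3, since planar graphs have arboricity at most three. For part 1, apply Theorem 5 with $b=\lfloor(km/960)^{1/3}\rfloor\ge2k$ and $z=8b$. For part 2, take $b=\min\{\rho,\lfloor(m/960)^{1/3}\rfloor\}$ and $z=\lfloor\sqrt{m/(15b)}\rfloor$, or use the planar graph of Theorem 5. ∎

## VI. Computing susceptibility on a given graph

For fixed $k$, susceptibility to $\mathrm{FI}(k)$ can be decided in polynomial time. For each $S$, one checks whether $\emptyset$ uniquely minimizes the submodular function $H(A)+|A\cap S|$. Mobility changes this completely.

**Theorem 7.** *Fix $k\ge1$ and $\alpha=1/3$. Deciding whether $(G,\alpha)$ is susceptible to $\mathrm{UR}(k)$ is PSPACE-complete, and deciding whether it is susceptible to $\mathrm{MI}(k)$ is PSPACE-hard. Hardness holds for connected bipartite graphs in which all agents on one side have degree at most two.*

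The proof is in Appendix D. Its key step is that an impersonator makes influence directional. We build a subgraph with an input agent and an output agent, in which the input moves first in both directions of switching. The output can then drive other subgraphs without being affected by them to exponential order.

## VII. Summary and future work

With $m$ links and a fixed number of mobile impersonators, the least payoff gain that a network can protect is of order $m^{-2/3}$. This rate is attained by a sparse, irregular network. For an individual graph, deciding susceptibility is PSPACE-hard.

Several questions remain. For growing $k$, our bounds on $\alpha^\star(m;\mathrm{MI}(k))$ are of order $m^{-2/3}+k/m$ from below and $k^{1/3}m^{-2/3}$ from above. They agree for bounded $k$ and for $k$ of order $\sqrt m$ in the range of Corollary 6, but not in between. We also do not know whether the $\mathrm{MI}(k)$ problem lies in PSPACE. Finally, all results concern the limit $\beta\to\infty$ on a fixed graph, and they give no guarantees at a fixed noise level.

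## Appendix

### A. The underlying Markov processes

We write $f\lesssim g$ if $f\le Cg$ for all large $\beta$, where $C$ does not depend on $\beta$. We write $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. The sets $A\cup\{i\}$ and $A\setminus\{i\}$ are written $A+i$ and $A-i$.

Each one-agent move has probability $\asymp e^{-\beta r}$, where $r$ is its *resistance*. The resistance of a path is the sum over its moves. By the Markov chain tree theorem [10], each stationary probability is $\asymp e^{-\beta v}$ for a number $v$ that depends only on the resistances. We may therefore work with the continuous-time chain whose rates are exactly $q=e^{-\beta r}$. We denote its stationary law by $\pi$.

A *$k$-guard chain* is specified by sets $S(A)$ of at most $k$ *guarded* agents. Its resistances are

$$r(A,A+i)=[\mathbf 1_{i\in S(A)}-\Delta_i(A)]_+,\qquad r(A,A-i)=[\Delta_i(A)-1]_+ .\tag{1}$$

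The adversary $\mathrm{UR}(k)$ gives the $0$-guard chain, because each agent is influenced with a probability strictly between $0$ and $1$. An $\mathrm{MI}(k)$ policy has the same resistances as (1) for moves to $x$, and resistances at least as large for moves to $y$.

When we move a group of agents to $x$ in an order of our choice, we can pick an unguarded one as long as more than $k$ remain. Guards thus add at most $k$ to the resistance of moving the group.

Let $\tau$ be the hitting time of $\emptyset$. Decomposing time into returns to $\emptyset$ gives

$$\frac1{\pi(\emptyset)}-1=\sum_i q(\emptyset,\{i\})\,\mathbb E_{\{i\}}\tau .\tag{2}$$

A chain is *attractive* if $q(A,A+i)$ increases with $A$ and $q(A,A-i)$ decreases with $A$. We use three standard facts.

- **Coupling** [11]. Suppose that one attractive chain has, at every state, upward rates no larger and downward rates no smaller than another. If it starts inside the other, the two can be coupled so that it stays inside.
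- **Positive correlation** [12]. Under the stationary law of an irreducible attractive chain, decreasing events are positively correlated.
- **Electrical identities** [13]. The *uninfluenced chain*, with resistances $[H(A')-H(A)]_+$, is reversible with conductances $e^{-\beta\max\{H(A),H(A')\}}$. Its value of $\mathbb E_A\tau$ is at most $\sum_{A'}e^{-\beta H(A')}$ times the effective electrical resistance between $A$ and $\emptyset$. The rate at which it leaves $\emptyset$ and reaches a given set before returning is the effective conductance to that set.

**Lemma 1.** *Susceptibility to $\mathrm{UR}(k)$ implies susceptibility to $\mathrm{MI}(k)$. Susceptibility to $\mathrm{MI}(k)$ implies that $\emptyset$ is strictly stochastically stable in some $k$-guard chain.*

*Proof.* For fixed $\beta$, maximizing the long-run frequency of $\emptyset$ is a finite Markov decision problem in which every policy is irreducible. It has a deterministic stationary optimum [14], which does at least as well as $\mathrm{UR}(k)$. One of the finitely many policies is optimal along a sequence $\beta\to\infty$. By the tree theorem, this proves the first claim.

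For the second, let $\mathcal L_S$ be the generator of (1) with a constant guard set $S$. It is attractive, so $I+\mathcal L_S/(2n)$ preserves increasing functions. Value iteration then shows that the minimal expected hitting time $u$ of $\emptyset$ over $k$-guard chains is increasing. It satisfies $\min_S\mathcal L_Su=-1$ off $\emptyset$.

The generator $\mathcal L$ of an $\mathrm{MI}(k)$ policy differs from a guard chain only by having smaller downward rates. Hence $\mathcal Lu\ge-1$ off $\emptyset$, and $u$ is at most that policy's expected hitting time. Use the policy's own guard set at $\emptyset$. By (2), the resulting guard chain gives $\emptyset$ at least as much probability as the policy does. We again pass to a sequence $\beta\to\infty$. ∎

The next lemma is a form of the radius–coradius argument [8]. Let $C$ be a set of states that can be reached from every state with zero resistance. An *excursion* is a path between states of $C$ with no intermediate state in $C$. For $D,D'\subseteq C$, let $F(D,D')$ be the stationary rate of excursions from $D$ to $D'$. Stationarity gives $F(D,C\setminus D)=F(C\setminus D,D)$.

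**Lemma 2.**

1. *If every excursion from $D$ to $D'$ has resistance at least $R$, then $F(D,D')\lesssim\pi(D)e^{-\beta R}$.*
2. *Suppose that each state of $D$ starts a path of resistance at most $R$ that ends with an excursion from $D_1$ to $D_2$. Then $F(D_1,D_2)\gtrsim\pi(D)e^{-\beta R}$.*
3. *The mass outside $C$ is $\lesssim\sum_{A\in C}\pi(A)q(A)$, where $q(A)$ is the total jump rate at $A$.*

*Proof.* Outside $C$, total jump rates lie in $[1,n]$, and the expected number of jumps needed to reach $C$ is bounded uniformly in $\beta$. This gives part 3. It also shows that the total rate of excursions from $A$ with a given loop-erasure of resistance $r$ is $\lesssim\pi(A)e^{-\beta r}$, which gives part 1.

For part 2, start from the most likely state of $D$. Each move satisfies $\pi(A')\ge\pi(A)q(A,A')/n$, and it is the next move from $A$ with probability at least $q(A,A')/n$. Multiply these bounds along the path. ∎

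### B. Stability in the presence of a uniformly random adversary

In this section, $q$ and $\mathcal L$ belong to the $0$-guard chain, which is attractive. By Lemma 1, it suffices to prove susceptibility to $\mathrm{UR}(k)$. Put $\mu=\alpha m$, so that $H\ge-\mu$.

**Lemma 3 (Path inequality).** *Let $u$ be increasing, with $\mathcal Lu=-f\le0$ on nonempty states. Then some greedy sequence, with final set $A$ and work $W$, satisfies*

$$\sum_iq(\emptyset,\{i\})\big(u(\{i\})-u(\emptyset)\big)\le(4n)^ne^{-\beta W}f(A).$$

*Proof.* Define

$$J^+(A)=\sum_{i\notin A}q(A,A+i)\big(u(A+i)-u(A)\big),\qquad J^-(A)=\sum_{i\in A}q(A,A-i)\big(u(A)-u(A-i)\big).$$

All terms are nonnegative, and $J^-=J^++f$ on nonempty states. Also $q(A+j,A)/q(A,A+j)=e^{\beta\omega(\Delta_j(A))}$.

We claim that every $A\ne N$ admits a greedy step $j$ with

$$J^-(A+j)\ge\frac1{2n}e^{\beta\omega(\Delta_j(A))}J^+(A).\tag{3}$$

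Let $l$ index the largest term of $J^+(A)$. If no agent is forced, take $j=l$. The term of $J^-(A+l)$ indexed by $l$ then gives (3).

Otherwise let $j$ be any forced agent. Then $q(A,A+j)=1$ and $q(A+j,A)=e^{\beta\omega(\Delta_j(A))}\le1$. Since $u$ is increasing,

$$u(A+l)-u(A)\le\big(u(A+j)-u(A)\big)+\big(u(A+j+l)-u(A+j)\big).$$

Multiply by $q(A,A+l)\le1$ and use attractiveness on the last term, which vanishes if $l=j$. This gives

$$\frac{J^+(A)}n\le\big(u(A+j)-u(A)\big)+J^+(A+j)\le\frac{J^-(A+j)}{q(A+j,A)}+J^-(A+j),$$

and (3) follows.

Apply (3) repeatedly from $\emptyset$, and stop at the first nonempty $A$ with $f(A)\ge J^-(A)/2$. This happens by $A=N$, since $J^+(N)=0$. At each earlier nonempty state, $J^+\ge J^-/2$. Multiplying the inequalities proves the lemma. ∎

*Proof of Theorem 2:* Apply Lemma 3 to $u(A)=\mathbb E_A\tau$. This function is increasing by coupling, and $f=1$. The right side of (2) therefore tends to zero. ∎

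Since $\omega(\Delta)=-\Delta+\min\{[\Delta]_+,1\}$, a greedy sequence with final set $A$ and $t$ forced steps satisfies

$$W\ge c(A)-\alpha e(A)+t.\tag{4}$$

**Lemma 4.** *Along a greedy sequence with $t$ forced steps, unforced steps do not decrease the cut $c$. The decreases of the cut total at most $t\min\{t+1,2\rho\}$.*

*Proof.* Adding $v$ to $A$ decreases the cut by the integer $\delta_v(A)=2|\mathcal N_v\cap A|-d_v\le\Delta_v(A)$. If $v$ is not forced, then $\delta_v(A)\le0$.

The first step is never forced. Consider a maximal run $R$ of forced steps, preceded by an unforced step that adds $v$ to $A$. By greediness no agent is forced at $A$, so $\delta_i(A)\le0$ for all $i\in R$. When $i$ is added, the cut therefore falls by at most twice the number of neighbors of $i$ among $v$ and the earlier members of $R$. The decreases in the run total at most

$$2e(R+v)\le|R|\min\{|R|+1,2\rho\}.$$

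Sum over the runs. ∎

*Proof of Corollary 4:* Take a greedy sequence with final set $A$. Call an unforced step a *tie* if it leaves the cut unchanged, and let $s_0$ count the other unforced steps. Each of these raises the cut, so Lemma 4 gives

$$s_0+t\le(2\rho+1)(c(A)+t).$$

If all degrees are odd, there are no ties. Then $e(A)<\rho|A|\le\rho(2\rho+1)(c(A)+t)$, and (4) gives $W>0$.

In a forest, a tie with $j$ earlier neighbors has $j\ge1$ and $\Delta=\alpha j<1$. Its term $\min\{[\Delta]_+,1\}$ cancels its contribution $\alpha j$ to $\alpha e(A)$. Since $e(A)<|A|$ and each tie adds at least one edge, the other steps add fewer than $s_0+t$ edges in total. Hence $W>c(A)+t-3\alpha(c(A)+t)\ge0$. Apply Theorem 2. ∎

Let $\Lambda=\{i:\alpha d_i<1\}$. The *confined chain* lives on subsets of $\Lambda$, with all other agents held at $y$. The next lemma uses the symmetry that exchanges $x$ and $y$.

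**Lemma 5.** *For the confined chain, $\sum_{i\in\Lambda}q(\emptyset,\{i\})\,\mathbb E_{\{i\}}\tau\to0$.*

*Proof.* Choose $\delta>0$ with $\alpha d_i+2\delta\le1$ for all $i\in\Lambda$. Let the *shifted chain* be the confined chain with every $\Delta_i$ replaced by $\Delta_i+\delta$. For $A\subseteq\Lambda$ we have $\Delta_i(A)+\Delta_i(\Lambda\setminus A)\le\alpha d_i$, and hence

$$[\Delta_i(\Lambda\setminus A)+\delta-1]_+\le[-\Delta_i(A)-\delta]_+ .$$

Apply this to both $A$ and $\Lambda\setminus A$. By coupling, the shifted chain is stochastically dominated by its own complement in $\Lambda$. Each agent thus plays $y$ with stationary probability at least $1/2$. By positive correlation, $\emptyset$ has probability at least $2^{-n}$, so the sum in (2) is at most $2^n$ for the shifted chain.

Removing the shift cannot increase hitting times of $\emptyset$, and it multiplies every rate out of $\emptyset$ by $e^{-\beta\delta}$. ∎

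*Proof of Theorem 3:* If $\alpha<1/d_{\max}$, then $\Lambda=N$ and Lemma 5 suffices. Otherwise put $\Gamma=\mu\min\{\mu+1,2\rho\}$. Each of the other two hypotheses implies $2\alpha(\Gamma+3\mu)<1$. Indeed, the first gives $2\alpha^3m^2+8\alpha^2m<\frac2{27}+\frac89<1$, and the second gives $(4\rho+6)\alpha^2m<1$. We may therefore choose $\lambda$ with

$$\Gamma+2\mu<\lambda<\frac1{2\alpha}-\mu .$$

Set $T=e^{\beta\lambda}$ and split $\tau=[\tau-T]_++\min\{\tau,T\}$ in (2). We show that both parts contribute $o(1)$.

*Long returns.* The function $u(A)=\mathbb E_A[\tau-T]_+=\int_T^\infty\mathbb P_A(\tau>s)\,ds$ is increasing. By the backward equation, $\mathcal Lu=-f$ off $\emptyset$, where $f(A)=\mathbb P_A(\tau>T)$. By Lemma 3, it suffices to show that $e^{-\beta W}f(A)\to0$ for every greedy sequence.

If $c(A)+t>\mu$, then $W>0$ by (4), and we are done. Otherwise Lemma 4 shows that every set along the sequence has cut at most $\Gamma$. The sequence thus joins $\emptyset$ to $A$ through conductances of at least $e^{-\beta\Gamma}$. Our chain is dominated by the uninfluenced chain, so

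$$\mathbb E_A\tau\le n2^ne^{\beta(\Gamma+\mu)}.$$

Markov's inequality and $W\ge-\mu$ give $e^{-\beta W}f(A)\lesssim e^{\beta(\Gamma+2\mu-\lambda)}\to0$.

*Short returns.* Let $\tau'$ be the first time at which the state is not contained in $\Lambda$. Until then, the chain agrees with the confined chain. By Lemma 5, the contribution of $\min\{\tau,T\}$ is at most

$$o(1)+T\sum_iq(\emptyset,\{i\})\,\mathbb P_{\{i\}}(\tau'<\tau).$$

By coupling, the sum is at most its value for the uninfluenced chain. That value is the effective conductance from $\emptyset$ to the states not contained in $\Lambda$. It is at most the total conductance of the moves $A\to A+v$ with $A\subseteq\Lambda$ and $v\notin\Lambda$.

For such a move, $c(A)+c(A+v)\ge d_v\ge1/\alpha$. Its conductance is therefore at most $e^{-\beta(1/(2\alpha)-\mu)}$. The choice of $\lambda$ completes the proof. ∎

### C. Stability in the presence of a mobile intelligent adversary

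*Proof of Theorem 5:* The graph $G(b,z,\ell)$ has $2w(2\ell+7)\le15bz^2/k$ edges. Deleting the relays and then the agents of $U\cup Z$ removes at most $b$ edges at a time and leaves no edges. Hence the arboricity is at most $b$.

Fix an $\mathrm{MI}(k)$ policy or the $\mathrm{UR}(k)$ adversary. Moves to $x$ have the resistances in (1), and moves to $y$ have at least those resistances. The assumption on $\alpha$ implies

$$\alpha(w-k)\ge2k+1.\tag{5}$$

*Step 1: the stuck states.* Let $C$ be the set of states at which no move to $x$ has zero resistance. It can be reached from every state with zero resistance. In a state of $C$, every $y$-player has $\Delta<1$, so at least half of its neighbors play $y$. Moreover, every $y$-playing relay with an $x$-neighbor is guarded.

Suppose that a hub plays $x$ and the next hub in either direction plays $y$. At least $w-k$ relays between them play $x$. By (5), the $y$-hub has $\Delta\ge(2+\alpha)(w-k)-2w\ge1$, a contradiction. Thus $C$ consists of $N$, a set $C_1$ of other states in which all hubs play $x$, and a set $C_2$ in which all hubs play $y$.

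In a state of $C_1$, all relays between hubs play $x$, and some agent of $U\cup V$ in some cap plays $y$. Otherwise a $y$-player in $Z$ would need all of its $b>k$ relays to be guarded, and without a $y$-player in $Z$ no relay could play $y$. A $y$-player in $U$ requires one in $V$. A $y$-player in $V$ requires at least $z$ of them in $U\cup Z$. Therefore:

$$\text{in every state of }C_1,\text{ some cap has at least }z\text{ agents of }U\cup Z\text{ playing }y.\tag{6}$$

*Step 2: returning to $N$.* If an end hub plays $x$, move the relays of its cap to $x$, then $Z$, then $V$, then $U$. Each moved agent has $\Delta\ge0$, and those of $U$ have $\Delta\ge1$. The resistance is at most $3k$. So $N$ can be reached from each state of $C_1$ with resistance at most $6k$.

From a state of $C_2$, move $U$ in the first cap with resistance at most $w+k$. Then move $V$, $Z$ and the cap's relays, with resistance at most $3k$. The end hub now moves freely.

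Once a hub plays $x$, all but $k$ of the relays to the next hub can be moved freely. By (5), the next hub then moves freely, and the remaining relays follow. After the second cap, we reach $N$ with total resistance at most $w+7k$.

*Step 3: leaving $N$.* Consider any path from $N$. Say that an agent *switches* when it first moves to $y$. To each non-relay agent $v$ that switches, we charge:

- the resistance of its own switch;
- the switch of each adjacent relay that switched before both of its neighbors, provided that $v$ is the first of those neighbors to switch.

No move is charged twice, and each charged relay has resistance at least $1$.

Suppose that $v$ has degree $2p$ and that $j$ of its neighbors play $y$ when it switches. Its switch has resistance at least $[2(p-j)-1]_+\ge[p-j]_+$. If only $j'$ of these neighbors are not relays charged to $v$, its total charge is therefore at least $[p-j']_+$.

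Consider a cap before any hub has switched. Let $\bar u$ and $\bar v$ count the agents that have switched in $U\cup Z$ and in $V$, respectively. The next agent to switch is charged at least

$$[b-2\bar v]_+-1\ \text{ if it is in }U,\qquad b-\bar v\ \text{ if in }Z,\qquad 2[z-\bar u]_+-1\ \text{ if in }V.$$

The quantity $\Psi=[z-\bar u]_+[b-2\bar v]_+$ starts at $w$. Each of these charges covers the resulting drop in $\Psi$, up to a loss of $1$ for agents of $U\cup V$. With $\kappa=z+b$, the total charge in the cap is thus at least $w-\Psi-\kappa$.

If the first hub to switch is an interior hub, it is charged at least $w$. If it is an end hub, it is charged at least $b[z-\bar u]_+\ge\Psi$. In either case, the charges up to that time total at least $w-\kappa$. If no hub switches and the path ends in $C_1$, then (6) gives $\Psi=0$ in some cap, and the same bound holds. Hence every excursion from $N$ to $C_1\cup C_2$ has resistance at least $w-\kappa$.

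*Step 4: crossing the chain.* Split the interior hubs into $\ell+1$ consecutive pairs. On a path from $N$ or $C_1$ to $C_2$, consider the earlier hub to switch in a pair. At most $w+f$ of its neighbors play $y$, where $f$ counts the relays to its partner that are charged to it. By (5), its charge is at least

$$f+[\alpha w-1-(2+\alpha)f]_+\ge\frac{\alpha w-1}{2+\alpha}\ge k.$$

At least $\ell$ pairs avoid the hub used in Step 3. Thus excursions from $C_1$ to $C_2$ have resistance at least $\ell k$, and those from $N$ to $C_2$ have resistance at least $w-\kappa+\ell k$.

*Step 5: balancing flows.* Let $p_0,p_1,p_2$ be the stationary masses of $\{N\},C_1,C_2$. Apply Lemma 2 to the flows into and out of $\{N\}$, and then to those of $C_2$:

$$p_1e^{-6\beta k}\lesssim p_0e^{-\beta(w-\kappa)},\qquad p_2e^{-\beta(w+7k)}\lesssim p_0e^{-\beta(w-\kappa+\ell k)}+p_1e^{-\beta\ell k}.$$

Therefore

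$$p_1/p_0\lesssim e^{-\beta(w-\kappa-6k)},\qquad p_2/p_0\lesssim e^{-\beta(\ell k-\kappa-13k)}.$$

Both ratios tend to zero, since $w-\kappa-6k>z-7b>0$ and $\kappa+13k<z+14b<3z\le\ell k$. Every move from $N$ has positive resistance, so part 3 of Lemma 2 gives $p_0\to1$.

*The planar case.* Arrange $4w+4$ hubs in a cycle, with $w$ relays between consecutive hubs and no caps. This graph is planar and has $8w(w+1)$ edges. Inequality (5) holds with $k=1$, and now $C_1$ is empty.

From any state, one hub can be moved to $x$ with resistance at most $2w+1$, after which $N$ is reached freely. By Step 4, applied to $2w+2$ pairs, every excursion from $N$ to $C_2$ has resistance at least $2w+2$. Lemma 2 again gives $p_0\to1$. ∎

### D. Proof of Theorem 7

*Membership.* At $\alpha=1/3$, the rates of the $0$-guard chain are powers of $\xi=e^{-\beta/3}$ with integer exponents $O(n)$. By the tree theorem, stationary probabilities are proportional to the principal cofactors of $-\mathcal L$. The state $\emptyset$ is strictly stochastically stable exactly when its cofactor vanishes to strictly lower order in $\xi$ than every other cofactor.

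Determinants of matrices of univariate integer polynomials can be computed in space polylogarithmic in the input size [16]. Generating entries on demand, the test therefore uses space polynomial in $n$.

*Hardness.* We reduce from quantified Boolean formulas in conjunctive normal form [15]. We construct a graph on which $\emptyset$ is strictly stochastically stable in every $k$-guard chain if the formula is true, and in none if it is false. By Lemma 1, this proves hardness for both mobile types.

*Step 1: simulating a directed network.* Consider gates $1,\dots,M$ with integer biases $\theta_g$ and integer weights $w_{gj}\ge0$, where $w_{gg}=0$. The weights need not be symmetric. For $\sigma\in\{x,y\}^M$, let $X_g(\sigma)$ and $Y_g(\sigma)$ be the sums of $w_{gj}$ over the gates $j$ with $\sigma_j=x$ and $\sigma_j=y$, respectively. Put

$$Q=1+\max_g\Big(|\theta_g|+6\sum_jw_{gj}\Big),\qquad K=2Q(M+2),\qquad L=400(k+1),\qquad B=10^4LKM,$$

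and

$$\eta_g(\sigma)=\begin{cases}Kg-\theta_g-5Y_g(\sigma),&\sigma_g=x,\\ Kg-6X_g(\sigma),&\sigma_g=y.\end{cases}$$

We build a graph in which gate $g$ changes state with resistance close to $B+L\eta_g(\sigma)$. Gates with larger indices are thus slower.

Let $R^y_g=B+L(Kg-\theta_g)$ and $R^x_g=B+LKg$. Define the integers

$$D_g=2R^x_g-\tfrac34R^y_g,\qquad P_g=5R^x_g-\tfrac92R^y_g .$$

They satisfy

$$(20D_g-8P_g)/21=R^y_g,\qquad(6D_g-P_g)/7=R^x_g.\tag{7}$$

Gate $g$ has two hubs, an input $h_g$ and an output $o_g$. Attach $P_g$ agents of degree one, called *pendants*, and $D_g$ relays to $h_g$. For each $j$, exactly $3Lw_{gj}$ of these relays lead to $o_j$. The rest are *internal* and lead to $o_g$.

The number of internal relays of a gate is within $B/1000$ of $5B/4$, and $P_g$ is within $B/1000$ of $B/2$. The whole graph has at most $B/10^4$ non-internal relays.

Let $C_\sigma$ be the set of states in which:

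- both hubs of each gate $g$ play $\sigma_g$;
- each pendant agrees with its hub;
- each relay whose neighbors agree also agrees with them.

A relay whose neighbors disagree is *mixed*. It moves freely to $y$, and it moves freely to $x$ unless it is guarded.

The set $C=\bigcup_\sigma C_\sigma$ can be reached from every state with zero resistance. If the hubs of a gate disagree, move its internal relays to $y$. More than $4/7$ of the neighbors of its $x$-hub then play $y$, so that hub moves freely. Once all gates are settled, the pendants and unmixed relays follow freely.

Let $(\gamma,\gamma',\phi)$ equal $(\frac53,\frac13,\frac47)$ for moves to $y$ and $(2,1,\frac37)$ for moves to $x$. Apart from guards, a relay leaves two agreeing neighbors with resistance $\gamma$, and a pendant leaves its hub with resistance $\gamma'$.

Suppose that a hub has degree $d$ and that $f$ of its neighbors already play the target action. Its move has resistance at least $[\frac73(\phi d-f)-1]_+\ge\gamma(\phi d-f)-1$. On an excursion, consider the first hub of a gate to move, and suppose it has $P$ pendants. Disregard $f_0$ of its relays, including all mixed ones, and suppose that the far ends of the other relays have not moved. Its move and the earlier moves of its neighbors then have total resistance at least

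$$\gamma\phi d-\gamma f_0-(\gamma-\gamma')P-1.\tag{8}$$

First disregard all non-internal relays. Then (8) is at least $0.99B$ for $h_g$ and at least $1.07B$ for $o_g$. The moves counted for different gates are distinct. Hence an excursion on which hubs of two gates move has resistance at least $1.98B$.

If only hubs of gate $g$ move and $h_g$ is first, disregard only its mixed relays. By (7), the bound (8) then equals $B+L\eta_g(\sigma)-1$, which is less than $1.07B$. Let $\sigma^g$ denote $\sigma$ with gate $g$ changed. Every excursion from $C_\sigma$ to $C_{\sigma^g}$ thus has resistance at least $B+L\eta_g(\sigma)-1$.

Conversely, from any state of $C_\sigma$, move the following to the target action in order:

1. the mixed relays of $h_g$;
2. its pendants;
3. internal relays, until $\lceil\phi d\rceil$ neighbors of $h_g$ play the target action;
4. the hub $h_g$, and then the remaining internal relays;
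5. the hub $o_g$, and then the relays that must follow it.

The first two groups contain fewer than $3d/7$ agents, so the third stage is needed. Rounding adds at most $2$, the hub $h_g$ adds at most $1$, and guards add at most $4k$ elsewhere. The total resistance is at most $B+L\eta_g(\sigma)+4k+3$.

Put $\varepsilon=e^{-\beta L}$ and $\nu(\sigma)=\pi(C_\sigma)/\pi(C)$. Multiply all excursion rates by $e^{\beta B}/\pi(C)$. Lemma 2 now gives a balanced flow on $\{x,y\}^M$ with

$$F(\sigma,\sigma^g)\asymp\nu(\sigma)\,\varepsilon^{\eta_g(\sigma)\pm0.01}.\tag{9}$$

Here $\pm$ denotes a lower and an upper bound with the indicated error in the exponent. Flows that change several gates are $\lesssim\varepsilon^{K(M+1)}$. When $\sigma$ is all $y$, we have $C_\sigma=\{\emptyset\}$. By part 3 of Lemma 2, $\emptyset$ is strictly stochastically stable exactly when $\nu(\text{all }y)\to1$.

*Step 2: separating time scales.* Fix a gate $g$ and a configuration $\zeta$ of the slower gates $g+1,\dots,M$. We claim that, under $\nu$,

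$$\frac{\nu(\sigma_g=y\mid\zeta)}{\nu(\sigma_g=x\mid\zeta)}\asymp\varepsilon^{-\theta_g\pm0.02}\ \frac{\mathbb E[\varepsilon^{-5Y_g}\mid\sigma_g=x,\zeta]}{\mathbb E[\varepsilon^{-6X_g}\mid\sigma_g=y,\zeta]}.\tag{10}$$

We use downward induction on $g$, with the hypothesis $\nu(\zeta)\gtrsim\varepsilon^{2Q(M-g)}$. Balance the flow across the boundary of the event $\{\sigma_g=y,\zeta\}$.

Changes of slower gates, and changes of several gates, contribute $\lesssim\varepsilon^{K(g+1)-Q}$. Changes of $g$ away from its more likely value contribute $\gtrsim\varepsilon^{2Q(M-g)+Kg+Q}$, which dominates by the choice of $K$. The two flows that change only $g$ therefore agree up to a factor $1+o(1)$, and (9) gives (10). Both values of $\sigma_g$ then have conditional probability $\gtrsim\varepsilon^{2Q}$, which continues the induction.

*Step 3: three kinds of gate.* The following probabilities are conditional on any configuration of the slower gates. The ratio in (10) is called the *odds*.

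- A *threshold gate* has $p$ slower inputs of weight $2$ and bias $12p-22r+11$. By (10), it plays $y$ exactly when at least $r$ inputs do, except with probability $\lesssim\varepsilon^{10}$.
- A *coin* has no inputs and bias $-2$ or $2$. It takes its rare value, respectively $y$ or $x$, with probability $\varepsilon^{2\pm0.02}$.
- A *sensor* has one faster input $Z$ of weight $1$. Its odds are
$$\asymp\varepsilon^{1-\theta_g\pm0.02}\ \frac{\nu(Z=y\mid\sigma_g=x,\zeta)+\varepsilon^5}{\nu(Z=x\mid\sigma_g=y,\zeta)+\varepsilon^6}.\tag{11}$$

*Step 4: evaluating the formula.* Let the formula have $p$ quantified variables, with variable $1$ outermost. We use the standard encoding with one coin for each literal, and read $y$ as true. The two coins of an existential variable are rarely $y$, and those of a universal variable are rarely $x$.

Let $\varphi_{p+1}$ be the quantifier-free part of the formula, viewed as an increasing function of the $2p$ coins. Define $\varphi_i$ from $\varphi_{i+1}$ by taking the OR, or for a universal variable the AND, over the two settings in which the coins of variable $i$ differ. Each $\varphi_i$ is increasing, and $\varphi_1$ is the value of the formula.

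Threshold gates compute the clauses and their conjunction $Z_{p+1}$. Level $i$ has nine sensors with input $Z_{i+1}$. Their bias is $4$ if variable $i$ is existential and $-2$ if it is universal. A threshold gate $Z_i$ computes their majority.

From fastest to slowest, the gates are $Z_{p+1}$, the other threshold gates, the coins of variable $p$, the sensors of level $p$, the coins of variable $p-1$, and so on through the sensors of level $1$.

We claim that $Z_i\ne\varphi_i$ with probability $\lesssim\varepsilon^4$, conditional on any configuration of the gates slower than the sensors of level $i$. For $i=p+1$ we condition on all coins and sensors, and the claim follows from Step 3.

Assume the claim for $i+1$. Condition on the value of a sensor of level $i$ and on all slower gates.

- Let variable $i$ be existential. If $\varphi_i$ is true, one rare coin suffices, so $Z_{i+1}=y$ with probability $\gtrsim\varepsilon^{2.02}$. If it is false, $Z_{i+1}=y$ requires two rare coins or an error, so its probability is $\lesssim\varepsilon^{3.96}$.
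- Let variable $i$ be universal. In the same way, $Z_{i+1}=x$ has probability $\gtrsim\varepsilon^{2.02}$ if $\varphi_i$ is false, and $\lesssim\varepsilon^{3.96}$ if it is true.

In all four cases, (11) shows that the sensor differs from $\varphi_i$ with probability $\lesssim\varepsilon^{0.94}$, conditional on the slower gates. A wrong majority requires five such errors, which has probability $\lesssim\varepsilon^{4.7}$. This proves the claim.

*Step 5: broadcasting the answer.* Let $Q_0$ be the value of $Q$ for the network built so far. Add a slowest *master* gate with bias $-3$ and input $Z_1$ of weight $1$. Give every other gate an input of weight $Q_0$ from the master, and raise its bias by $6Q_0$.

When the master plays $x$, these two changes cancel in (10), so Step 4 applies. When it plays $y$, they multiply the odds by $\varepsilon^{-11Q_0}$. Every other gate then plays $x$ with probability $\lesssim\varepsilon^{10}$.

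Now apply (10) to the master. Its denominator is $\asymp1$. Its numerator is $\asymp\varepsilon^{-5}$ if the formula is true and $\lesssim\varepsilon^{-1}$ if it is false. The master's odds are therefore $\gtrsim\varepsilon^{-1.98}$ in the first case and $\lesssim\varepsilon^{1.98}$ in the second. Thus $\nu(\text{all }y)\to1$ exactly when the formula is true.

All parameters are polynomial in the size of the formula. The graph is connected through the master, and each edge joins a hub to an agent of degree at most two. ∎
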